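# Proximal Methods with Double Regularization: How Large Can the Relative Error Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact double-regularized proximal method of Eckstein and Silva accepts a trial point that passes two tests: an inner product test with tolerance $\tau<(\mu-1)/2$, where $\mu$ is the regularization factor, and a bound $\zeta$ on the relative residual. We show that this tolerance is optimal for the log-quadratic kernel, however small $\zeta$ is. For every $\tau>(\mu-1)/2$ and $\zeta>0$, the method can oscillate forever on the optimality conditions of a solvable linear program, whose dimension depends on $\tau$ and $\mu$. For constant stepsizes, we then characterize the smooth homogeneous kernels for which a small $\zeta$ permits a larger tolerance. The neural kernel is one of them. Finally, we study the associated method of multipliers, again with constant stepsize. For the log-quadratic penalty with $1\le\mu<2$, its critical tolerance is $(\mu-1)/2+\Theta(\zeta^{-2})$ as $\zeta\to\infty$. Both the log-quadratic and the neural penalty admit a positive tolerance in this method at $\mu=1$.

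## 1 Introduction and motivation

Two modifications of the proximal point algorithm meet in the work of Eckstein and Silva [6]:

- *Double regularizations* [1, 2, 12] add a coercive term to the quadratic $(\mu/2)\|x-y\|^2$. They keep the iterates interior and give smooth augmented Lagrangians.
- *Relative error criteria* with an extragradient step, due to Solodov and Svaiter [13], compare the error in a subproblem with the length of the step.

Burachik and Svaiter [5] combined the two for second-order homogeneous kernels, and [6] extends that approach to general double regularizations. Burachik and Dutta [3] prove convergence under a relative criterion for a wider family of regularizations. These results give sufficient conditions. We know of no earlier example showing that the tolerance of [6] is necessary for a coercive kernel.

Write $\Delta$ for the step, $e$ for the difference between the trial point and the next iterate, and $\alpha v$ for the scaled operator value. The tests of [6] are

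$$\langle e,\alpha v\rangle\le\tau\|\Delta\|^2,\qquad \|e\|\le\zeta\|\Delta\|,$$

with $\tau=\sigma(\mu-1)/2$, $\sigma\in(0,1)$, and $\zeta>0$ arbitrary.

There are two reasons to suspect that this is conservative. A purely quadratic kernel with the same curvature on the diagonal allows every $\tau<(\mu+1)/2$. For that kernel, moreover, the first test is redundant once $\zeta<1/2$. The gap matters most at $\mu=1$, where the tolerance vanishes. For this reason, [6, Appendix A] replaces the neural penalty of [12] by a new one with $\mu=2$.

This paper establishes the following, with all thresholds taken over problems of every dimension:

- For the log-quadratic kernel, no $\tau>(\mu-1)/2$ ensures convergence, for any $\zeta>0$. The counterexamples use a constant stepsize and come from linear programs.
- A single function $c$ associated with a smooth homogeneous kernel decides whether a small $\zeta$ helps. At constant stepsize, it helps exactly when $c(1)<\sup c$. This holds for the neural kernel.
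- In the method of multipliers, only the primal variables are inexact. For both kernels, with $1\le\mu<2$ and constant stepsize, the tolerance can then be raised by an amount of order $(1+\zeta)^{-2}$. This order is exact for the log-quadratic kernel.

Our counterexamples prescribe a cycle and then fit a problem to it. This strategy, and the use of cyclic shifts, appear in work on first-order methods by Goujaud, Dieuleveut, and Taylor [7, 8]. We add two ingredients. A superposition of waves of many widths makes the cycle nearly monotone. Extra coordinates close to the boundary then absorb the remaining defect, much as an $\varepsilon$-enlargement [4] would, while adding almost nothing to $\|e\|$.

Section 2 treats monotone complementarity problems, and Section 3 turns to convex programming. Section 4 discusses the limits of the results. Appendix A computes $c$ for the two kernels.

## 2 Critical tolerances for monotone operators

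Let $B=\mathbb R^n_+$ and consider the problem

$$0\in T(z)+N_B(z). \tag{1}$$

We call it *admissible* if $T$ is maximal monotone, $\operatorname{dom}T$ meets $\operatorname{int}B$, and a solution exists. The first two conditions make $T+N_B$ maximal monotone [10]. The following assumption is in force throughout.

**Assumption 2.1** *Let $\mu\ge1$ and $M=\mu+1$. The regularization satisfies $\nabla_1\widetilde D(x,y)_i=y_i\psi(x_i/y_i)$, where $\psi:(0,\infty)\to\mathbb R$ is an increasing $C^2$ bijection with*

$$\mu(r-1)+1-1/r\le\psi(r)\le M(r-1). \tag{2}$$

These are the bounds of [12], specialized to homogeneous kernels on the orthant. They imply $\psi(1)=0$ and $\psi'(1)=M$. Define

$$c(r)=\frac{r\,[M(r-1)-\psi(r)]}{(r-1)^2}\quad(r\ne1),\qquad c(1)=-\frac{\psi''(1)}2.$$

Then $c$ is continuous with values in $[0,1]$, and

$$-\nabla_1\widetilde D(x,y)=-M(x-y)+q(x,y),\qquad q(x,y)_i=c(x_i/y_i)\frac{(x_i-y_i)^2}{x_i}\ge0. \tag{3}$$

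Set

$$\bar c=\sup_{r>0}c(r),\qquad \tau_-=\frac M2-\bar c,\qquad \tau_+=\frac M2-c(1).$$

Both kernels of Appendix A have $\tau_-=(\mu-1)/2$. The log-quadratic kernel has $\tau_+=\tau_-$, and the neural kernel has $\tau_+=\tau_-+1-\ln2$.

We study [6, Algorithm 2.2] with $\tau$ left free and a constant stepsize, which we absorb into $T$. As in the convergence proof of [6], trial points must lie in $B$.

**Algorithm 2.2** *Let $\tau\ge0$ and $\zeta>0$.*

1. **Initialization:** *Choose $z^0\in\operatorname{int}B$.*
2. **Iteration:** *For $k=1,2,\dots$, find $\tilde z^k\in B$ and $v^k\in T(\tilde z^k)$ such that the solution $z^k$ of $v^k+\nabla_1\widetilde D(z^k,z^{k-1})=0$ satisfies*
$$\langle e^k,v^k\rangle\le\tau\|\Delta^k\|^2, \tag{4}$$
$$\|e^k\|\le\zeta\|\Delta^k\|, \tag{5}$$
*where $e^k=\tilde z^k-z^k$ and $\Delta^k=z^k-z^{k-1}$.*

Call $(\tau,\zeta)$ *safe* if $\{z^k\}$ converges to a solution in every run, on every admissible problem of every dimension. The *critical tolerance* $\tau^*(\zeta)$ is the infimum of those $\tau\ge0$ for which $(\tau,\zeta)$ is not safe. It is nonincreasing in $\zeta$.

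The first lemma is the Fejér estimate of [6, 12], retaining two terms that are usually discarded. Write

$$r_i^k=z_i^k/z_i^{k-1},\qquad q^k=q(z^k,z^{k-1}),\qquad s_k=\sum_i\big(\bar c-c(r_i^k)\big)(\Delta_i^k)^2\ge0.$$

**Lemma 2.3** *Let $\delta=\tau-\tau_-$. For all $z\in B$,*

$$\langle\tilde z^k-z,v^k\rangle\le\frac M2\big(\|z^{k-1}-z\|^2-\|z^k-z\|^2\big)+\delta\|\Delta^k\|^2-s_k-\langle z,q^k\rangle. \tag{6}$$

*On an admissible problem, a run with $\sum_k\|\Delta^k\|^2<\infty$ converges to a solution. If $\delta<0$, every run does.*

*Proof.* By (3), the left side of (6) equals

$$\langle e^k,v^k\rangle-M\langle z^k-z,\Delta^k\rangle+\langle z^k,q^k\rangle-\langle z,q^k\rangle.$$

Apply (4), the identity $\langle z^k,q^k\rangle=\bar c\|\Delta^k\|^2-s_k$, and

$$-2\langle z^k-z,\Delta^k\rangle=\|z^{k-1}-z\|^2-\|z^k-z\|^2-\|\Delta^k\|^2.$$

This proves (6).

Since $v^k\in(T+N_B)(\tilde z^k)$, the left side of (6) is nonnegative when $z$ is a solution. Summing shows that $\delta<0$ forces $\sum_k\|\Delta^k\|^2<\infty$. Whenever this sum is finite, (6) shows that $\|z^k-z\|$ converges for each solution $z$. Also $\Delta^k\to0$ and $e^k\to0$.

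Let $\bar z$ be a limit point of $\{z^k\}$. For any $w\in(T+N_B)(z)$, monotonicity and (6) give

$$\langle\tilde z^k-z,w\rangle\le\langle\tilde z^k-z,v^k\rangle\le o(1).$$

Thus $\langle\bar z-z,0-w\rangle\ge0$, and maximality makes $\bar z$ a solution. Hence $\|z^k-\bar z\|\to0$. □

### 2.1 Oscillation with arbitrarily small residuals

A two-dimensional example shows why (5) gives so little protection near the boundary.

**Example 2.4** Let $0<\eta\le\zeta$, and put $w^+=-\psi(2)<0$, $w^-=-2\psi(1/2)>0$, and $\omega=(w^--w^+)/\eta$. The monotone map

$$T(z)=\big(w^--\omega z_2,\ \omega(z_1-1)\big)$$

vanishes at $(1,w^-/\omega)\in B$. Start from $z^0=(1,\eta)$ and use the trial points $(2,\eta)$ and $(1,0)$ alternately. Their images are $(w^+,\omega)$ and $(w^-,0)$. Thus $z_1^k$ alternates between $2$ and $1$, while $z_2^k$ stays in $(0,\eta]$. Since $\|e^k\|\le\eta$ and $\|\Delta^k\|\ge1$, test (5) always holds. So (5) alone is insufficient, for every kernel and every $\zeta$. □

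To pass (4) as well, we need a cycle that is closer to being monotone. Call a sequence $\{u^k\}_{k\in\mathbb Z}$ of positive vectors a *wave* if $u^{k+1}=\Pi u^k$ for a fixed permutation matrix $\Pi$. Associate with it

$$d^k=u^k-u^{k-1},\qquad \hat q^k=q(u^k,u^{k-1}),\qquad w^k=-Md^k+\hat q^k.$$

These vectors are also shifted by $\Pi$, so inner products among them depend only on differences of indices. By (3), $w^k$ is the operator value that moves $u^{k-1}$ to $u^k$. We will use the identity

$$\langle d^k,u^l\rangle+\langle d^l,u^k\rangle=\langle u^k,u^l\rangle-\langle u^{k-1},u^{l-1}\rangle+\langle d^k,d^l\rangle, \tag{7}$$

which holds for any sequence and its differences.

**Lemma 2.5** *If $\tau>\tau_+$, there are $\varepsilon\in(0,\tau)$ and a wave with $\|d^k\|=1$ such that*

$$G_{jk}:=\langle u^j-u^k,w^j-w^k\rangle>-2\varepsilon\qquad\text{for all }j,k.$$

*Proof.* For any wave, (7) gives

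$$F(j):=-\langle u^j,w^0\rangle-\langle u^0,w^j\rangle=M\langle d^0,d^j\rangle-\langle\hat q^0,u^j+u^{-j}\rangle,$$

and $G_{jk}=F(j-k)-F(0)$.

Let $\rho(t)$ be the distance from $t$ to $\mathbb Z$. For positive integers $H$ and $N$, define

$$\lambda_\ell=2^\ell,\qquad \phi_\ell(t)=\lambda_\ell^{-1/2}\exp(-\lambda_\ell\rho(t)),\qquad u^k_{\ell i}=\sqrt N\,\phi_\ell\Big(\frac{i+k}N\Big),$$

where $1\le\ell\le H$ and $1\le i\le N$. This is a wave of period $N$ in $\mathbb R^{HN}$.

Fix $H$ and let $N\to\infty$. Consider the three 1-periodic step functions whose values on $((i-1)/N,i/N]$ are

$$N^{-1/2}u^0_{\ell i},\qquad N^{1/2}d^0_{\ell i},\qquad N^{3/2}\hat q^0_{\ell i}.$$

The function $\phi_\ell$ is positive, Lipschitz, and piecewise smooth. The step functions therefore converge boundedly and almost everywhere, hence in $L^2(0,1)$, to

$$\phi_\ell,\qquad \phi_\ell',\qquad c(1)(\phi'_\ell)^2/\phi_\ell=c(1)\lambda_\ell^2\phi_\ell.$$

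Each inner product in $F(j)$ is a sum over $\ell$ of integrals of one step function against a translate of another. Translation preserves the $L^2$ norm, so $F(j)=\Phi(j/N)+o(1)$ uniformly in $j$, where

$$\Phi(s)=\sum_{\ell=1}^H\int_0^1\Big[M\phi_\ell'(t)\phi_\ell'(t+s)-2c(1)\lambda_\ell^2\phi_\ell(t)\phi_\ell(t+s)\Big]\,dt.$$

Likewise,

$$\|d^0\|^2\to I:=\sum_{\ell=1}^H\int_0^1(\phi_\ell')^2=\sum_{\ell=1}^H\big(1-\exp(-\lambda_\ell)\big)\ge\frac H2,$$

and $\Phi(0)=2\tau_+I$.

We now bound $\Phi$ from below independently of $H$. It is even and 1-periodic, so take $0<s\le1/2$. Where $\phi'_\ell(t)$ and $\phi'_\ell(t+s)$ have the same sign, the integrand is nonnegative, because $M\ge2\ge2c(1)$. The signs differ on a set of measure $2s$. Since $\rho(t)+\rho(t+s)\ge s$, the integrand there is at least $-(M+2)\lambda_\ell\exp(-\lambda_\ell s)$. Therefore

$$\Phi(s)\ge-2(M+2)\sum_{\ell=1}^H\lambda_\ell s\exp(-\lambda_\ell s)\ge-4(M+2).$$

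The last step uses $x\exp(-x)\le2\int_{x/2}^x\exp(-t)\,dt$ and the disjointness of the intervals $(\lambda_\ell s/2,\lambda_\ell s)$. It follows that

$$\liminf_{N\to\infty}\ \min_{j,k}\frac{G_{jk}}{\|d^0\|^2}\ge-2\tau_+-\frac{8(M+2)}H.$$

Choose $H$ and then $N$ so that the minimum exceeds $-2\tau$, and divide the wave by $\|d^0\|$. By homogeneity, $w^k$ scales in the same way. Any $\varepsilon<\tau$ close enough to $\tau$ now works. □

**Proposition 2.6** *Let $\tau>\tau_+$ and $\zeta>0$. Each of the following classes contains an admissible problem on which some run has $\|\Delta^k\|\ge1$ for all $k$, with trial points cycling through non-solutions:*

(a) *maps $T(z)=Sz+t$ with $S^\top=-S$;*

(b) *Lipschitz, strongly monotone maps $T:\mathbb R^n\to\mathbb R^n$.*

*In case (b), the run also passes the stronger test $\|e^k\|\,\|v^k\|\le\tau\|\Delta^k\|^2$.*

*Proof.* Take the wave of Lemma 2.5, with period $N$. Let $\iota^1,\dots,\iota^N$ be the unit vectors of $\mathbb R^N$, and let $b^1,\dots,b^N\in\mathbb R^N_+$ satisfy $b^k_k=\varepsilon$. Extend both families periodically in $k$. For $\eta>0$, set

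$$\tilde z^k=(u^k,\eta\,\iota^k),\qquad v^k=(w^k,b^k/\eta).$$

Start from $z^0=(u^0,a^0)$, where $a^0>0$ and $\|a^0\|\le\eta^2$. The updates give $z^k=(u^k,a^k)$ with $0<a^k\le a^{k-1}$, since $b^k\ge0$. Hence $\|\Delta^k\|\ge1$ and $e^k=(0,\eta\iota^k-a^k)$, so

$$\langle e^k,v^k\rangle\le\varepsilon<\tau,\qquad \|e^k\|\le\eta+\eta^2.$$

Both tests hold when $\eta$ is small. Also $u^k>0$ and $w^k\ne0$, so $\tilde z^k$ does not solve (1) for any single-valued $T$ with $T(\tilde z^k)=v^k$.

It remains to construct $T$. For distinct $j,k\in\{1,\dots,N\}$,

$$\langle\tilde z^j-\tilde z^k,v^j-v^k\rangle=G_{jk}+2\varepsilon-b^k_j-b^j_k. \tag{8}$$

(a) Choose $b^k_j=\varepsilon+G_{jk}/2>0$, so that (8) vanishes. Let $Z$ and $V$ have columns $\tilde z^k-\tilde z^N$ and $v^k-v^N$, for $1\le k<N$. By polarization, $Z^\top V$ is skew-symmetric. The last $N$ coordinates show that $Z$ has full column rank, so it has a left inverse $W$. Put

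$$S=VW-W^\top V^\top-W^\top Z^\top VW,\qquad t=v^N-S\tilde z^N.$$

Then $S$ is skew-symmetric and $SZ=V$, so $S\tilde z^k+t=v^k$ for all $k$.

The vectors $d^k$ sum to zero over a period, so the mean of the $v^k$ is nonnegative. The mean of the $\tilde z^k$ is therefore feasible for

$$\min\{t^\top z\mid Sz+t\ge0,\ z\ge0\}. \tag{9}$$

The dual of (9) maximizes $-t^\top z$ over the same set. By linear programming duality, (9) has an optimal solution $z^*$ of value $0$. Then $\langle z^*,Sz^*+t\rangle=0$, so $z^*$ solves (1). Indeed, (1) is the optimality system of the self-dual program (9).

(b) Choose $b^k=\varepsilon\iota^k$. For small $\eta$,

$$\|e^k\|\,\|v^k\|\le(\eta+\eta^2)\big(\|w^0\|+\varepsilon/\eta\big)<\tau.$$

Now (8) is positive. Thus $\tilde z^k+v^k\mapsto\tilde z^k-v^k$ is a well-defined map on a finite set, with Lipschitz constant $\kappa<1$. Following Minty [9], use Kirszbraun's theorem to extend it to a $\kappa$-Lipschitz map $C$ on the whole space. Define $T$ by

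$$T\big(\tfrac12(x+Cx)\big)=\tfrac12(x-Cx).$$

Since $x\mapsto x+Cx$ is a bi-Lipschitz bijection, $T$ is Lipschitz and defined everywhere. For the graph points corresponding to $x$ and $x'$, the monotonicity product is at least $\frac14(1-\kappa^2)\|x-x'\|^2$. Hence $T$ is strongly monotone, and (1) has a solution. □

Part (b) shows that the same limitation applies to the stricter norm test [6, (23)].

### 2.2 Oscillation with large residuals

When $\zeta$ may be large, one jump in a slowly varying wave is enough. A positive $N$-periodic function $\phi$ on $\mathbb Z$, with mean $\bar\phi$, generates the wave $u^k_i=\phi(i+k)$ in $\mathbb R^N$. Since $\|u^0\|=\|u^{-1}\|$, we have $\langle d^0,u^0\rangle=\frac12\|d^0\|^2$. Also $\sum_id_i^0=0$. Therefore

$$\Gamma:=-\langle w^0,u^0-\bar\phi\mathbf 1\rangle=\frac M2\|d^0\|^2-\langle\hat q^0,u^0\rangle+\bar\phi\sum_i\hat q^0_i. \tag{10}$$

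**Lemma 2.7** *If $\tau>\tau_-$, some nonconstant $\phi$ has $\Gamma<\tau\|d^0\|^2$. Moreover, $(\tau,\zeta)$ is unsafe for all sufficiently large $\zeta$.*

*Proof.* Choose $r\ne1$ and $0<\beta<\min\{1,r\}$ with

$$M/2-c(r)+\beta c(r)/r<\tau.$$

Let $\phi$ move from $\beta$ to $1$ in $m$ equal steps, jump to $r$, and return to $\beta$ in $m$ equal steps. Let it equal $\beta$ for the rest of the period.

The $2m$ small steps contribute $O(1/m)$ to each of $\|d^0\|^2$, $\langle\hat q^0,u^0\rangle$, and $\sum_i\hat q^0_i$. For fixed $m$, we have $\bar\phi\to\beta$ as $N\to\infty$. Letting $N\to\infty$ and then $m\to\infty$ gives $\Gamma/\|d^0\|^2\to M/2-c(r)+\beta c(r)/r$. This proves the first claim.

For the second, let $T$ be the subdifferential of $z\mapsto\|w^0\|\,\|z\|$. Take $\tilde z^k=0$, $v^k=w^k$, and $z^k=u^k$. Then $\langle e^k,v^k\rangle=-\langle u^0,w^0\rangle\le\Gamma$, so (4) holds. Test (5) holds when $\zeta\ge\|u^0\|/\|d^0\|$. □

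### 2.3 When a small residual permits a larger tolerance

If $\tau$ is barely above $\tau_-$, then (6) forces a nonconvergent run to do nearly all of its moving at ratios $r$ with $c(r)$ close to $\bar c$. When these ratios stay away from $1$, this conflicts with monotonicity between different iterations.

**Proposition 2.8** *If $c(1)<\bar c$, there is $\delta>0$, depending only on the kernel, such that $(\tau_-+\delta,\delta)$ is safe.*

*Proof.* Let $c_0=(c(1)+\bar c)/2$. By continuity, there is $\theta\in(0,1]$ such that

$$c(r)\ge c_0\quad\Longrightarrow\quad c(r)\,|1-1/r|\ge\theta. \tag{11}$$

Fix an integer $m\ge1$ with $(1+2\theta/M)^m\ge4m+2$. Below, $0<\delta\le1$, and the constants in $O(\cdot)$ depend only on the kernel and on $m$.

Suppose that a run with $\tau=\tau_-+\delta$ and $\zeta=\delta$ does not converge to a solution. By Lemma 2.3, $\sum_k\|\Delta^k\|^2=\infty$. Fix a solution $z^*$, and choose $K>2m$ so that $E=\sum_{k=1}^K\|\Delta^k\|^2$ satisfies

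$$\delta E>\frac M2\|z^0-z^*\|^2+\|z^*\|^2.$$

Summing (6) at $z=z^*$ gives

$$\sum_{k=1}^Ks_k\le2\delta E,\qquad \|z^k\|^2\le6\delta E\quad(0\le k\le K). \tag{12}$$

Discard the later iterates. Put $z^k=z^K$ for $k>K$ and $z^k=z^0$ for $k<0$, so that $\Delta^k=0$ outside $1,\dots,K$. Let $p^k_i=\min\{q_i^k,|\Delta^k_i|\}$, and define

$$R_j=\frac1E\sum_{k=1}^K\langle\Delta^k,\Delta^{k+j}\rangle,\qquad Q_j=\frac1E\sum_{k=1}^K\langle p^k,z^{k+j}+z^{k-j}\rangle.$$

*Step 1: monotonicity at lag $j$.* Let $1\le j\le2m$, $1\le k\le K-j$, and $l=k+j$. Add (6) at iteration $k$ with $z=\tilde z^l$ to (6) at iteration $l$ with $z=\tilde z^k$. By monotonicity, the left sides have a nonnegative sum.

On the right, drop $s_k$ and $s_l$, and replace $q^k,q^l$ by the smaller vectors $p^k,p^l$. Then replace $\tilde z^k,\tilde z^l$ by $z^k,z^l$. By (5), this last change costs at most $2(M+1)\delta\|\Delta^k\|\|\Delta^l\|$. Using (7), we obtain

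$$\begin{aligned}\langle p^k,z^l\rangle+\langle p^l,z^k\rangle\le{}&M\langle\Delta^k,\Delta^l\rangle+\frac M2\big(\|z^{k-1}-z^{l-1}\|^2-\|z^k-z^l\|^2\big)\\&+(M+2)\delta\big(\|\Delta^k\|^2+\|\Delta^l\|^2\big).\end{aligned}$$

Sum over $k$. By (12), the telescoping term is $O(\delta E)$, and so are the $2j$ terms of $EQ_j$ missing on the left. Hence

$$0\le Q_j\le MR_j+O(\delta)\qquad(1\le j\le2m). \tag{13}$$

*Step 2: a bound on the partial sums.* Set

$$P_j=1+2\sum_{i=1}^jR_i=\frac1E\sum_{k=1}^K\langle\Delta^k,z^{k+j}-z^{k-j-1}\rangle.$$

Split the last sum by coordinates, according to whether $c(r_i^k)\ge c_0$.

If $c(r^k_i)\ge c_0$, then (3) and (11) give $|\Delta_i^k|\le p_i^k/\theta$. Since the iterates are positive, these terms contribute at most $(Q_j+Q_{j+1})/\theta$ to $P_j$.

Over the other pairs $(k,i)$, (12) gives $\sum(\Delta_i^k)^2\le2\delta E/(\bar c-c_0)$. Also $\sum_k\|z^{k+j}-z^{k-j-1}\|^2\le(2j+1)^2E$. By the Cauchy–Schwarz inequality, these terms contribute $O(\sqrt\delta)$.

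Together with (13), this shows that for $1\le j<2m$,

$$P_j\le\frac M\theta(R_j+R_{j+1})+O(\sqrt\delta)=\frac M{2\theta}(P_{j+1}-P_{j-1})+O(\sqrt\delta).$$

*Step 3: contradiction.* By (13), $P_j\ge P_{j-1}-O(\delta)$. Thus

$$P_{j+1}\ge(1+2\theta/M)P_{j-1}-O(\sqrt\delta).$$

Starting from $P_0=1$, we get $P_{2m}\ge4m+2-O(\sqrt\delta)$. But $|R_j|\le1$, so $P_{2m}\le4m+1$. This is impossible when $\delta$ is below a positive constant determined by the kernel. □

**Theorem 2.9** *Under Assumption 2.1, the critical tolerance of Algorithm 2.2 has the following properties:*

(a) *$\tau_-\le\tau^*(\zeta)\le\tau_+$ for every $\zeta>0$.*

(b) *$\tau^*(\zeta)\to\tau_-$ as $\zeta\to\infty$.*

(c) *$\tau^*(\zeta)=\tau_-$ for every $\zeta>0$ if and only if $c(1)=\sup c$.*

*In particular, the log-quadratic kernel has $\tau^*(\zeta)=(\mu-1)/2$ for every $\zeta>0$. The neural kernel has $\tau^*(\zeta)>(\mu-1)/2$ for small $\zeta$, and $\tau^*(\zeta)\to(\mu-1)/2$ as $\zeta\to\infty$.*

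*Proof.* Part (a) combines Lemma 2.3 and Proposition 2.6. Part (b) follows from (a) and Lemma 2.7, and part (c) from (a) and Proposition 2.8. The last assertions use Appendix A. □

Theorem 2.6 of [6] gives convergence for $\tau<(\mu-1)/2$ with any stepsizes bounded away from zero. The log-quadratic threshold is therefore the same when such stepsizes are allowed.

## 3 Application to convex programming

Consider the problem

$$\min\{f(x)\mid g(x)\le0,\ x\in X\}, \tag{14}$$

where $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ are convex and differentiable, $X$ is closed and convex, and a KKT pair $z^*=(x^*,y^*)$ exists. Let $L(x,y)=f(x)+y^\top g(x)$. The KKT pairs are the zeroes of

$$(x,y)\mapsto\big(\nabla_1L(x,y)+N_X(x),\ -g(x)+N_{\mathbb R^m_+}(y)\big), \tag{15}$$

which is maximal monotone [11].

We take the method of multipliers [6, (36)–(40)] with a constant stepsize, absorbed into $f$ and $g$. It starts from any $x^0$ and any $y^0>0$. Iteration $k$ selects $\tilde x^k\in X$ and $h^k$, and computes $y^k$ and $x^k$, so that

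$$\nabla_1\widetilde D(y^k,y^{k-1})=g(\tilde x^k),\qquad h^k\in\nabla_1L(\tilde x^k,y^k)+N_X(\tilde x^k),\qquad x^k=x^{k-1}-h^k.$$

With $e^k=\tilde x^k-x^k$ and $\Delta^k=(x^k-x^{k-1},y^k-y^{k-1})$, the tests are

$$\langle e^k,h^k\rangle\le\tau\|\Delta^k\|^2,\qquad \|e^k\|\le\zeta\|\Delta^k\|. \tag{16}$$

Define the critical tolerance $\tau^{\mathrm m}(\zeta)$ as before, now requiring that $(x^k,y^k)$ converge to a KKT pair on every problem (14).

The multiplier block has no residual, so the construction of Proposition 2.6 is unavailable. Instead, convexity forces a fixed share of the movement in a nonconvergent run into the primal variables. There the Fejér estimate has room to spare.

**Proposition 3.1** *Suppose that $\tau_-<1/2$, $\zeta>0$, and*

$$0\le\tau<\tau_-+\frac{1-2\tau_-}{18(1+\zeta)^2}.$$

*Then $(x^k,y^k)$ converges to a KKT pair.*

*Proof.* Increasing $\tau$ if necessary, assume that $\delta=\tau-\tau_->0$. For $z=(x,y)$ with $y\ge0$, let

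$$U_k(z)=\tfrac12\|x^k-x\|^2+\tfrac M2\|y^k-y\|^2.$$

The point $\tilde z^k=(\tilde x^k,y^k)$ and the vector $v^k=(h^k,-g(\tilde x^k))$ form a pair in the graph of (15). Applying the calculation of Lemma 2.3 to each block gives

$$\langle\tilde z^k-z,v^k\rangle\le U_{k-1}(z)-U_k(z)-\big(\tfrac12-\tau_-\big)\|h^k\|^2+\delta\|\Delta^k\|^2. \tag{17}$$

As in that lemma, it suffices to prove $\sum_k\|\Delta^k\|^2<\infty$.

Put $E=\sum_{k=1}^K\|\Delta^k\|^2$ and $A=\sum_{k=1}^K\|h^k\|^2$, and suppose that $E\to\infty$ as $K\to\infty$. Summing (17) at $z^*$ yields

$$U_K(z^*)+\big(\tfrac12-\tau_-\big)A\le U_0(z^*)+\delta E.$$

Consequently,

$$\limsup_{K\to\infty}\frac AE\le\frac{2\delta}{1-2\tau_-}<\frac1{9(1+\zeta)^2}. \tag{18}$$

Since $\delta<1/2$, we also have $\|x^K-x^*\|\le\sqrt E$ for large $K$. For such $K$, it follows that $\|\tilde x^K-x^*\|\le(1+\zeta)\sqrt E$.

Now let $L_k=L(\tilde x^k,y^k)$. The vector $h^k$ is a subgradient at $\tilde x^k$ of $L(\cdot,y^k)$ restricted to $X$. Moreover, (2) gives $(r-1)\psi(r)\ge(r-1)^2$. Thus, for $k\ge2$,

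$$\begin{aligned}L_k-L_{k-1}&\ge\langle g(\tilde x^k),y^k-y^{k-1}\rangle+\langle h^{k-1},\tilde x^k-\tilde x^{k-1}\rangle\\&\ge\|y^k-y^{k-1}\|^2-\|h^{k-1}\|\big((1+\zeta)\|\Delta^k\|+\zeta\|\Delta^{k-1}\|\big).\end{aligned}$$

Summing, we find

$$E-A\le L_K+(1+2\zeta)\sqrt{AE}+O(1).$$

On the other hand, for large $K$,

$$L_K\le L(x^*,y^K)+\langle h^K,\tilde x^K-x^*\rangle\le f(x^*)+(1+\zeta)\sqrt{AE}.$$

Since $A\le\sqrt{AE}$, these bounds give $E\le3(1+\zeta)\sqrt{AE}+O(1)$. This contradicts (18). □

For example, the original neural penalty of [12], with $\mu=1$, converges at constant stepsize with $\tau=1/26$ and $\zeta=1/5$. The next theorem limits any further improvement.

**Theorem 3.2** *Under Assumption 2.1, if $\tau_-<1/2$, then $\tau^{\mathrm m}(\zeta)>\tau_-$ for every $\zeta>0$, and $\tau^{\mathrm m}(\zeta)\to\tau_-$ as $\zeta\to\infty$. For the log-quadratic kernel with $1\le\mu<2$ and $\zeta\ge16$,*

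$$\frac{2-\mu}{18(1+\zeta)^2}\le\tau^{\mathrm m}(\zeta)-\frac{\mu-1}2\le\frac{4840}{\zeta^2}.$$

*The upper bounds come from periodic runs on linear programs with a unique, strictly complementary KKT pair.*

*Proof.* The lower bounds follow from Proposition 3.1.

For the upper bounds, take a nonconstant $\phi$ and its wave as in Section 2.2. For $\eta>0$, consider

$$\min\{-\eta\bar\phi\,\mathbf 1^\top x\mid\eta x\le0,\ x\in\mathbb R^N\}.$$

Its only KKT pair is $(0,\bar\phi\mathbf 1)$. Define $\xi$ by $\xi(0)=0$ and $\xi(i)-\xi(i-1)=\bar\phi-\phi(i)$. Then $\xi$ is $N$-periodic and $|\xi|\le N\bar\phi$. The periodic sequences

$$y^k=u^k,\qquad \tilde x^k=-w^k/\eta,\qquad h^k=\eta(u^k-\bar\phi\mathbf 1),\qquad x^k_i=\eta\,\xi(i+k)$$

satisfy all three update relations. Since $\|x^k+h^k\|=\|x^k\|$, we have $-\langle x^k,h^k\rangle=\frac12\|h^k\|^2$. Therefore

$$\langle e^k,h^k\rangle\le\Gamma+\tfrac12\eta^2\|u^0\|^2,\qquad \|e^k\|\le\frac{\|w^0\|}\eta+\eta N^{3/2}\bar\phi,\qquad \|\Delta^k\|\ge\|d^0\|. \tag{19}$$

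Given $\tau>\tau_-$, take $\phi$ from Lemma 2.7, then $\eta$ small, then $\zeta$ large. By (19), both tests (16) hold. This proves the limit.

For the log-quadratic kernel, let $N\ge2$ be even, and put $\phi(i)=2^{-|i|}$ for $|i|\le N/2$ and $\eta=N^{-1/2}$. Then

$$N\bar\phi\le3,\qquad \|u^0\|^2\le\tfrac53,\qquad \|d^0\|^2\ge\tfrac12,\qquad |d^0_i|\le u^0_i,\qquad \hat q^0_i\le u_i^0.$$

As $M<3$, we have $\|w^0\|\le4\|u^0\|$. As $c\equiv1$, (10) gives $\Gamma\le\frac{\mu-1}2\|d^0\|^2+9/N$. Now (19) yields

$$\langle e^k,h^k\rangle\le\Big(\frac{\mu-1}2+\frac{20}N\Big)\|d^0\|^2,\qquad \|e^k\|\le4\sqrt{5N/3}+3\le11\sqrt N\,\|d^0\|.$$

For $\zeta\ge16$, let $N$ be the largest even integer not exceeding $\zeta^2/121$. Then $11\sqrt N\le\zeta$ and $N\ge\zeta^2/242$, so $20/N\le4840/\zeta^2$. □

The case $\tau_-\ge1/2$ is simpler. By (17), every $\tau<1/2$ is safe. Conversely, take $X=\{0\}\subset\mathbb R$ and $f=g=0$. The sequence $x^k=(-1)^k$, with constant $y^k$, satisfies (16) for $\tau=\zeta=1/2$. Hence $\tau^{\mathrm m}(\zeta)=1/2$ for $\zeta\ge1/2$.

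In particular, with the unit primal weight used in Section 3 of the report [6], the additional condition $\sigma(\mu-1)<1$ is needed when $\mu>2$ and $\zeta\ge1/2$. The experiments there use $\mu=2$ and are unaffected.

## 4 Conclusions

The constant $(\mu-1)/2$ in the general convergence theorem of [6] cannot be increased, even for linear programs, constant stepsizes, and arbitrarily small relative residuals. At constant stepsize, a larger tolerance becomes available from additional structure. For the neural kernel, a small residual bound suffices. For the method of multipliers with either penalty and $\mu<2$, the exact dual update suffices.

The results have three limitations:

- The counterexamples choose the trial points adversarially. They concern the acceptance tests and do not describe a particular subproblem solver.
- Their dimension grows as $\tau$ approaches the threshold, and those of Proposition 2.6 become badly scaled as $\zeta\to0$.
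- Propositions 2.8 and 3.1 need a stepsize that is eventually constant.

We have not determined the exact value of $\tau^*(\zeta)$ for the neural kernel.

## A The log-quadratic and neural kernels

The log-quadratic kernel of [2] is given by

$$\psi(r)=\mu(r-1)+1-\frac1r=M(r-1)-\frac{(r-1)^2}r.$$

Thus $c\equiv1$ and $\tau_-=\tau_+=(\mu-1)/2$.

The neural kernel, in the form given in [6, Appendix A], has

$$\psi(r)=\log_2(2^r-1)+(\mu-1)(r-1).$$

This is a smooth increasing bijection onto $\mathbb R$. The bounds (2) are established in [12] for $\mu=1$, and adding $(\mu-1)(r-1)$ gives them for every $\mu\ge1$. Here

$$c(r)=\frac{r\,[2(r-1)-\log_2(2^r-1)]}{(r-1)^2},\qquad \psi''(r)=-\frac{2^r\ln2}{(2^r-1)^2}.$$

Hence $c(1)=\ln2$, while $c(r)\to1$ as $r\to\infty$. It follows that $\bar c=1$, $\tau_-=(\mu-1)/2$, and $\tau_+=(\mu+1)/2-\ln2$.
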